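\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\begin{document}

\title{Exact Strong Data Processing Constants for\\ Distributed Estimation from Bernoulli Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A processor tosses a coin of unknown bias $n$ times and sends a message about the outcomes. We ask what fraction of the information in the message can concern the bias. This fraction is the strong data processing constant of the posterior channel. We determine it, for every $n$, in the two models where Xu and Raginsky bounded it by a Dobrushin coefficient. For a uniform prior it is $n/(n+2)$, where the earlier bound was $1-2^{-n}$. For a symmetric two-point prior it is one minus the normalized minimum mean-square error. The first result comes from a sharp hypercontractive inequality: under a ${\rm Beta}(a,a)$ prior, the Bernstein operator of degree $n$ is a contraction from $L^p$ to $L^q$ exactly when $p-1\ge\frac{n}{n+2a}(q-1)$. We deduce the optimal information per transmitted bit, and an exponential strong converse for several processors.
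\end{abstract}

\section{Introduction}
A processor in a distributed estimation system sees samples, and not the parameter that generated them, so part of every message it sends describes sampling noise. For a parameter $W$, samples $X^n$, and a message $Y$ computed from the samples, the best constant in
\[
I(W;Y)\le \eta^*\, I(X^n;Y)
\]
is the strong data processing inequality (SDPI) constant $\eta^*=\eta(P_{X^n},P_{W|X^n})$ of the posterior channel. Xu and Raginsky \cite{XR15,XR17} based their Bayes risk converses on this constant, and related contraction estimates underlie the converses in \cite{Duchi,BGMNW}. The examples in \cite{XR15} use Bernoulli samples, with a two-point prior or a uniform prior. There $\eta^*$ is evaluated only for the two-point prior with one sample, and is otherwise bounded by a Dobrushin coefficient. Here we find its exact value in both examples for all $n$.

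The constant is at least the squared maximal correlation of $W$ and $X^n$, which is the contraction of infinitesimal perturbations. The two agree for Gaussian and doubly symmetric binary pairs, but not in general \cite{AG,AGKN}. For an erasure channel the answer depends on the erasure probability \cite{NW}. For Gaussian observations, SDPI constants have been compared with the log-Sobolev constant of the prior \cite{KO,LZ}, and the posterior constant of a binary input has been bounded at low signal-to-noise ratio \cite[Ch.~33]{PWbook}. For beta priors with binomial observations, the singular values, and hence the maximal correlation, are known \cite{DKS}. We know of no earlier evaluation of $\eta^*$ for general $n$ in either example of \cite{XR15}.

We show that in both examples $\eta^*$ equals the squared maximal correlation. For symmetric beta priors we prove more: the pair $(W,X^n)$ is hypercontractive for exactly the same exponents $p,q>1$ as a Gaussian pair of the same maximal correlation \cite{Nelson}. The closest earlier result is the sharp hypercontractivity of the diffusion with symmetric beta stationary law, due to Mueller and Weissler \cite{MW}. As we explain after Theorem~\ref{th:beta}, a comparison with that diffusion gives the case $p=2$ of our inequality, whereas the exact SDPI constant comes from $p\to1$.

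Our proof studies the stationarity equation of the operator norm through the nonlinear power iteration \cite{Boyd}. This iteration preserves the likelihood ratio order, so the equation has a largest solution, and that solution is log-concave. Two covariance inequalities for log-concave functions then force it to be constant. The two-point prior needs a separate argument. We collect the tools first, then treat one processor, and finally several.

\section{Main tools}\label{sec:tools}
In this section $W$ takes values in $[0,1]$, and $X_1,X_2,\ldots$ are i.i.d.\ ${\rm Bern}(W)$ given $W$. Put $S_j=X_1+\cdots+X_j$ and $S=S_n$. Define the Bernstein operator and its adjoint by
\[
Bf(w)=\E[f(S)|W=w]=\sum_{k=0}^n f(k)\binom nk w^k(1-w)^{n-k},\qquad B^*g(k)=\E[g(W)|S=k].
\]
Norms are taken under $P_S$ or $P_W$, according to the domain of the function. Information is measured in bits, $\log$ is binary, and $\ln$ is natural.

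\medskip
\noindent{\em SDPI constants and hypercontractivity.} For a channel $K$ and an input law $\mu$, let $\eta(\mu,K)$ be the supremum of $D(\nu K\|\mu K)/D(\nu\|\mu)$ over $\nu$ with $0<D(\nu\|\mu)<\infty$. For a density $f$, write $\Ent f=\E[f\ln f]$. The following facts are standard \cite{AG,AGKN,XR17}.

\begin{lemma}\label{lm:basic}
(a) $\eta^*$ is the supremum of $\Ent(Bf)/\Ent f$ over nonconstant densities $f$ with respect to $P_S$.

(b) If $\E u(S)=0$ and $u\neq0$, then $\eta^*\ge\|Bu\|_2^2/\|u\|_2^2$.

(c) If $\|Bf\|_{1+s}\le\|f\|_{1+\lambda s}$ for all $f$ and all $s>0$, then $\eta^*\le\lambda$.
\end{lemma}

Indeed, averaging a density of $X^n$ given $S$ leaves the output unchanged and does not increase its entropy, which gives (a). For (b), take $f=1+\varepsilon u$ and let $\varepsilon\to0$. For (c), differentiate at $s=0$. We also use tensorization: the SDPI constant of i.i.d.\ copies of a pair equals that of one copy, and an $L^p\to L^q$ contraction with $p\le q$ remains a contraction on products \cite{AG,Bonami}.

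\medskip
\noindent{\em The likelihood ratio order.} For positive functions on $\{0,\ldots,n\}$ or on $(0,1)$, write $f\preceq h$ if $h/f$ is nondecreasing. The next lemma is an instance of total positivity \cite{Karlin}.

\begin{lemma}\label{lm:order}
Both $B$ and $B^*$ preserve $\preceq$ on bounded positive functions.
\end{lemma}

To see this for $B$, note that $Bh(w)/Bf(w)$ is the mean of $h/f$ under weights proportional to $f(k)\binom nk(\frac{w}{1-w})^k$, and these weights increase stochastically with $w$. For $B^*$, exchange the roles of $k$ and $w$.

\medskip
\noindent{\em Two covariance inequalities.} Let $\cC_j$ be the set of positive, nondecreasing, log-concave sequences on $\{0,\ldots,j\}$. Let $\cC$ be the set of continuous functions on $[0,1]$ with the same three properties. For such functions, the gap in Jensen's inequality for the logarithm turns out to be nonpositively correlated with the conditioning variable (see Appendices~\ref{app:forward} and~\ref{app:backward} for the proofs).

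\begin{lemma}\label{lm:forward}
Suppose that $W$ and $1-W$ have the same law. If $f\in\cC_n$, then $Bf\in\cC$ and
\[
\Cov\big(W,\ln Bf(W)\big)\le\Cov\big(W,\ln f(S)\big).
\]
\end{lemma}

\begin{lemma}\label{lm:backward}
Suppose that $W\sim{\rm Beta}(a,a)$ with $a>0$. If $g\in\cC$, then $B^*g\in\cC_n$ and
\[
\Cov\big(S,\ln B^*g(S)\big)\le\Cov\big(S,\ln g(W)\big).
\]
\end{lemma}

Preservation of log-concavity by $B$ is known \cite{Goodman}; we obtain it again along the way.

\medskip
\noindent{\em An inequality for the two-point prior.} Let $W=(1+\delta\Theta)/2$, where $0<\delta<1$ and $\Theta$ is uniform on $\{\pm1\}$. With $\tau=\artanh\delta$, set
\[
M=\E[\Theta|S]=\tanh\big(\tau(2S-n)\big),\qquad \Sigma=\sqrt{1-M^2},\qquad c_n=\E M^2 .
\]
Thus $1-c_n$ is the minimum mean-square error of estimating $\Theta$ from $X^n$. Since $P_S(k)=\binom nk\cosh(\tau(2k-n))/(2\cosh\tau)^n$, we have
\begin{equation}\label{eq:cn}
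c_n=1-\frac{(1-\delta^2)^{n/2}}{2^n}\sum_{k=0}^n\binom nk\sech\big(\tau(2k-n)\big).
\end{equation}
The last tool is proved in Appendix~\ref{app:twopoint}, using the summation by parts behind the zero-bias transformation \cite{GR}.

\begin{lemma}\label{lm:twopoint}
For every $t\ge0$,
\[
\E[M\sinh tM]\le c_n t\,\frac{\E[\Sigma\cosh tM]}{\E\Sigma}.
\]
\end{lemma}

\section{Results for a single processor}
We use the model of \cite{XR15} with Bernoulli samples:
\begin{itemize}
\item The parameter $\bW$ consists of $d$ independent copies of $W$.
\item The processor observes an array $\bX$ of $n$ samples for each coordinate, and computes a $b$-bit message $Y$.
\item The message is encoded into $T$ uses of a discrete memoryless channel $P_{V|U}$ of capacity $C$.
\item An estimate $\widehat\bW$ is formed from the output $V^T$. The Bayes risk $R_{\rm B}$ is the infimum of $\E\,\ell(\bW,\widehat\bW)$ over all such schemes, for a given distortion $\ell$.
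\end{itemize}
Put $\eta_T=1-(1-\sup_\mu\eta(\mu,P_{V|U}))^T$ and $\kappa=\min\{b\eta_T,CT\}$. By \cite[Theorem~4]{XR17} and tensorization, every scheme satisfies
\begin{equation}\label{eq:XR}
I(\bW;V^T)\le\eta^*\kappa ,
\end{equation}
where $\eta^*$ is the constant of one coordinate. Our two main theorems evaluate it.

\begin{theorem}\label{th:beta}
Let $W\sim{\rm Beta}(a,a)$, where $a>0$, and let $n\ge1$ and $\lambda=n/(n+2a)$. For $1<p,q<\infty$,
\begin{equation}\label{eq:hc}
\|Bf\|_q\le\|f\|_p\ \text{ for all }f\qquad\Longleftrightarrow\qquad p-1\ge\lambda(q-1).
\end{equation}
Moreover,
\[
\eta(P_{X^n},P_{W|X^n})=\eta(P_W,P_{X^n|W})=\frac{n}{n+2a}.
\]
\end{theorem}

\begin{IEEEproof}
The law of $W$ given $S=k$ is ${\rm Beta}(k+a,n-k+a)$, so
\begin{equation}\label{eq:linear}
\E[S|W]=nW,\qquad \E[W|S]=\frac{S+a}{n+2a}.
\end{equation}
Computing $\Cov(S,W)$ in both ways gives $n^2\Var W=\lambda\Var S$. Hence $u(k)=k-n/2$ satisfies $\|Bu\|_2^2=\lambda\|u\|_2^2$. Expanding both norms to second order at $f=1+\varepsilon u$ shows that the condition in \eqref{eq:hc} is necessary.

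For sufficiency we may assume, by continuity, that $p-1>\lambda(q-1)$. For positive $f$ define
\[
\Phi f=\Big(B^*\big[(Bf)^{q-1}\big]\Big)^{1/(p-1)},
\]
and call $f$ {\em stationary} if $\Phi f$ is proportional to $f$. The map $\Phi$ is continuous and sends proportional vectors to proportional vectors. It preserves $\preceq$ by Lemma~\ref{lm:order}, and it maps $\cC_n$ into itself by Lemmas~\ref{lm:forward} and~\ref{lm:backward}.

\smallskip
{\em Step 1: there is a stationary maximizer.} The ratio $\|Bf\|_q/\|f\|_p$ attains its maximum on $\mathbb R^{n+1}\setminus\{0\}$. Replacing a maximizer by its absolute value, we may take $f\ge0$. The ratio is differentiable because $p,q>1$, so $B^*[(Bf)^{q-1}]$ is a positive multiple of $f^{p-1}$. Since $Bf>0$ on $(0,1)$, it follows that $f$ is positive and stationary. It therefore suffices to show that every stationary vector is constant.

\smallskip
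{\em Step 2: there is a largest stationary vector, and it lies in $\cC_n$.} For every positive $f$, the function
\[
\frac{Bf(w)}{w^n}=\sum_k f(k)\binom nk\Big(\frac{1-w}{w}\Big)^{n-k}
\]
is nonincreasing. By Lemma~\ref{lm:order},
\begin{equation}\label{eq:top}
\Phi f\preceq h_0\triangleq\big(B^*[w^{n(q-1)}]\big)^{1/(p-1)}.
\end{equation}
The formula for beta moments gives
\[
\frac{h_0(k+1)}{h_0(k)}=\Big(1+\frac{n(q-1)}{k+a}\Big)^{1/(p-1)},
\]
so $h_0\in\cC_n$. Let $h_{i+1}=\Phi h_i$. Then $h_i\in\cC_n$ for all $i$, and $h_{i+1}\preceq h_i$ by \eqref{eq:top} and induction. Each ratio $h_i(k+1)/h_i(k)$ is thus nonincreasing in $i$ and at least $1$. Consequently $h_i/h_i(0)$ converges to some $h\in\cC_n$, which is stationary by continuity. If $f$ is stationary, then $f\preceq h_0$ by \eqref{eq:top}. Applying $\Phi$ repeatedly gives $f\preceq h_i$ for all $i$, and hence $f\preceq h$.

\smallskip
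{\em Step 3: $h$ is constant.} Let $g=(Bh)^{q-1}\in\cC$. We use, in order, stationarity, Lemma~\ref{lm:backward}, Eq.~\eqref{eq:linear}, Lemma~\ref{lm:forward}, and \eqref{eq:linear} again:
\begin{align*}
(p-1)\Cov(S,\ln h(S))&=\Cov(S,\ln B^*g(S))\\
&\le\Cov(S,\ln g(W))\\
&=n(q-1)\Cov(W,\ln Bh(W))\\
&\le n(q-1)\Cov(W,\ln h(S))\\
&=\lambda(q-1)\Cov(S,\ln h(S)).
\end{align*}
Thus $\Cov(S,\ln h(S))\le0$. As $h$ is nondecreasing and $P_S$ has full support, $h$ is constant. By Step~2, every stationary $f$ is nonincreasing. The prior is symmetric, so $k\mapsto f(n-k)$ is stationary as well. Hence $f$ is constant, which proves \eqref{eq:hc}.

\smallskip
Lemma~\ref{lm:basic} now gives $\eta^*=\lambda$. The condition in \eqref{eq:hc} is unchanged when $(p,q)$ is replaced by the conjugate pair $(q',p')$, so by duality \eqref{eq:hc} also holds for $B^*$. Differentiating as in Lemma~\ref{lm:basic}(c) gives $\Ent(B^*g)\le\lambda\Ent g$ for bounded densities $g$, and truncation extends this to all densities. The densities $1+\varepsilon(w-\frac12)$ attain the ratio $\lambda$ as $\varepsilon\to0$. This identifies the forward constant.
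\end{IEEEproof}

The case $p=2$ can also be obtained from earlier work. The squared singular values of $B$ are $\prod_{0\le i<j}\frac{n-i}{n+2a+i}$ \cite{DKS}, and these are at most $\lambda^{j(j+2a-1)/(2a)}$. So $B$ is an $L^2$ contraction followed by the diffusion semigroup of \cite{MW}. Combined with the general bound $\eta^*\le p/q$ \cite{AG,Salez}, this gives $\eta^*\le n/(n+a)$, which for large $n$ captures half of the true loss $1-\eta^*$. The factorization uses the Hilbert space structure at $p=2$.

\begin{theorem}\label{th:two}
Let $W$ be uniform on $\{\frac{1-\delta}2,\frac{1+\delta}2\}$, where $0<\delta<1$. For every $n\ge1$,
\[
\eta(P_{X^n},P_{W|X^n})=c_n ,
\]
with $c_n$ given by \eqref{eq:cn}.
\end{theorem}

\begin{IEEEproof}
Write $c=c_n$. By symmetry $\E[M|\Theta]=c\,\Theta$, so Lemma~\ref{lm:basic}(b) with $u(S)=M$ gives $\eta^*\ge c$. For the converse we prove that
\begin{equation}\label{eq:mgf}
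\ln\E e^{tM}\le\frac1c\ln\cosh(ct),\qquad t\in\mathbb R .
\end{equation}
This suffices. If $f$ is a density and $x=\E[f(S)M]$, then $Bf(W)=1+x\Theta$, and the variational formula for entropy gives
\[
\Ent f\ge\sup_t\Big\{tx-\frac1c\ln\cosh(ct)\Big\}=\frac1c\Ent(1+x\Theta).
\]
Since $M$ is symmetric, $\E e^{tM}=\E\cosh tM$, and we may take $t\ge0$ in \eqref{eq:mgf}.

\smallskip
{\em Case 1}: $c\ge\frac12$. We compare with the erasure channel (cf.\ \cite{NW}). As $|M|\le1$, the power series gives $\E\cosh tM\le1-c+c\cosh t$. The inequality
\[
\frac{c\sinh t}{1-c+c\cosh t}\le\tanh(ct)
\]
is equivalent to $c\sinh((1-c)t)\le(1-c)\sinh(ct)$, which holds because $\sinh(x)/x$ increases on $(0,\infty)$. Integrating it gives \eqref{eq:mgf}.

\smallskip
{\em Case 2}: $c<\frac12$. Let
\[
\mu(t)=\frac{\E[M\sinh tM]}{\E\cosh tM},\qquad\theta(t)=\artanh\mu(t).
\]
It is enough to show $\theta(t)\le ct$ for all $t\ge0$, and then integrate. Suppose that this fails at some $t_0$. Apply the mean value theorem between $t_0$ and the last zero of $\theta(t)-ct$ before $t_0$. This gives a point $t>0$ with
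\[
\theta(t)>ct\qquad\text{and}\qquad\theta'(t)>c .
\]
Fix this $t$, put $y=\mu(t)^2\in(0,1)$, and let $\E_t$ denote expectation after reweighting by $\cosh(tM)/\E\cosh(tM)$. Since $\theta'(t)=(\E_tM^2-y)/(1-y)$, we have
\begin{equation}\label{eq:tilt}
\E_t\Sigma^2\le(1-c)(1-y),\qquad\text{while}\qquad\E\Sigma^2=1-c .
\end{equation}
The weight is a nonincreasing function of $\Sigma$, so reweighting decreases $\Sigma$ stochastically. Couple $\Sigma$ with a variable $\Sigma'\le\Sigma$ that has the reweighted law, and let $\Delta=\Sigma-\Sigma'\in[0,1]$. By \eqref{eq:tilt},
\[
(1-c)y\le\E[\Delta(2\Sigma-\Delta)]\le2\E\Delta-(\E\Delta)^2 .
\]
Using $1-\sqrt{1-z}\ge z/2+z^2/8$ and $1-c>\frac12$, we get
\[
\E\Delta\ge1-\sqrt{1-(1-c)y}\ge\frac{(1-c)y}{2}\Big(1+\frac y8\Big).
\]
Also $\E\Sigma'\le\sqrt{(1-c)(1-y)}$ by \eqref{eq:tilt}. Since $\frac12\sqrt{1-c}>\frac13$,
\begin{equation}\label{eq:series}
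\frac{\E\Sigma}{\E_t\Sigma}=1+\frac{\E\Delta}{\E\Sigma'}\ge1+\frac y3\cdot\frac{1+y/8}{\sqrt{1-y}}\ge1+\sum_{k\ge0}\frac{y^{k+1}}{2k+3}=\frac{\theta(t)}{\mu(t)} .
\end{equation}
The second inequality holds term by term, because the $k$th Taylor coefficient of $(1+y/8)(1-y)^{-1/2}$ is at least $3/(2k+3)$. For $k\le3$ these coefficients are $1,\frac58,\frac7{16},\frac{23}{64}$. For $k\ge4$ we already have $\binom{2k}k4^{-k}\ge3/(2k+3)$, by induction from $\frac{35}{128}\ge\frac3{11}$ and $\frac{2k+1}{2k+2}\ge\frac{2k+3}{2k+5}$.

Lemma~\ref{lm:twopoint} says that $\mu(t)\le ct\,\E_t\Sigma/\E\Sigma$. Together with \eqref{eq:series} this gives $\theta(t)\le ct$, a contradiction.
\end{IEEEproof}

The two constants measure the most that one transmitted bit can reveal about the parameter.

\begin{corollary}\label{co:perbit}
The supremum of $I(\bW;Y)/b$ over all $d$, $b$, and quantizers is $n/(n+2a)$ under the prior of Theorem~\ref{th:beta}, and $c_n$ under the prior of Theorem~\ref{th:two}.
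\end{corollary}

\begin{IEEEproof}
Tensorization gives $I(\bW;Y)\le\eta^*I(\bX;Y)\le\eta^*b$. For the reverse direction we use the coding theorem of \cite{AK,Wyner}. It states that, for a Markov chain $W-S-Z$ on finite alphabets and any $\zeta>0$, there are, for large $d$, quantizers with $b\le d(I(S;Z)+\zeta)$ and $I(\bW;Y)\ge d(I(W;Z)-\zeta)$. A continuous $W$ is covered by first quantizing it finely. Take $Z\in\{\pm1\}$ with $\PP(Z=1|S)=(1+\varepsilon u(S))/2$, where $u$ is the function used in the proof of the relevant theorem. Then $I(W;Z)/I(S;Z)\to\|Bu\|_2^2/\|u\|_2^2=\eta^*$ as $\varepsilon\to0$.
\end{IEEEproof}

We now return to the two examples of \cite{XR15}, and then show that the conclusions fail for other priors.

\medskip
\noindent{\bf Example 1: A uniformly distributed bias.} Let $a=1$ and $\ell(w,\widehat w)=\frac1d\sum_j|w_j-\widehat w_j|$.

\begin{corollary}
In Example 1,
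\[
I(\bW;V^T)\le\frac{n}{n+2}\,\kappa,\qquad R_{\rm B}\ge\frac1{2e}\,2^{-\frac{n}{n+2}\cdot\frac\kappa d}.
\]
\end{corollary}

\begin{IEEEproof}
Combine \eqref{eq:XR} and Theorem~\ref{th:beta} with the Shannon lower bound $I(\bW;\widehat\bW)\ge-d\log(2e\,\E\ell(\bW,\widehat\bW))$.
\end{IEEEproof}

The coefficient in \cite{XR15} is $1-2^{-n}$. The fraction of a message that must be spent on sampling noise is therefore exactly $2/(n+2)$, far above the $2^{-n}$ guaranteed there.

This example has two consequences outside estimation. First, one sweep $S\to W\to S$ of the beta-binomial Gibbs sampler of \cite{DKS} contracts relative entropy to equilibrium by the factor $(\frac n{n+2})^2$. Linear perturbations show that this factor is optimal. Second, let $\varrho$ be a state of spin $n/2$, with von Neumann entropy $H(\varrho)$ and Wehrl entropy $H_{\rm W}(\varrho)$ in nats. If $\varrho$ is diagonal in the weight basis with entries $f(k)/(n+1)$, then $H=\ln(n+1)-\Ent f$ and $H_{\rm W}=\ln(n+1)-\Ent(Bf)$. Abreu \cite[Corollary~1.3]{Abreu} shows that a diagonal state minimizes $H_{\rm W}$ among states of a given spectrum. Hence every state satisfies
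\[
\ln(n+1)-H_{\rm W}(\varrho)\le\frac n{n+2}\big(\ln(n+1)-H(\varrho)\big),
\]
and the constant is optimal.

\medskip
\noindent{\bf Example 2: A two-valued bias.} Take the prior of Theorem~\ref{th:two} and the normalized Hamming distortion. Let $h_2$ be the binary entropy function.

\begin{corollary}
In Example 2, if $R_{\rm B}\le\varepsilon\le\frac12$, then $\kappa/d\ge(1-h_2(\varepsilon))/c_n$.
\end{corollary}

\begin{IEEEproof}
The rate-distortion function of a fair bit is $1-h_2(\varepsilon)$. Apply \eqref{eq:XR} and Theorem~\ref{th:two}.
\end{IEEEproof}

For $n>1$ the coefficient in \cite{XR15} is $\tanh(n\tau)$. In comparison, $1-c_n=\E\Sigma^2\ge(\E\Sigma)^2=(1-\delta^2)^n$, so $c_n\le n\delta^2$. When $\delta=\sqrt{s/n}$ and $n\to\infty$, the earlier coefficient tends to $1$, while $\limsup c_n\le1-e^{-s}$. The same limit settles the binary-input Gaussian channel at every signal-to-noise ratio.

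\begin{corollary}
Let $X=\sqrt s\,\Theta+N$, where $s>0$ and $N$ is standard normal and independent of $\Theta$. Then $\eta(P_X,P_{\Theta|X})=\E\tanh^2(\sqrt sX)$.
\end{corollary}

\begin{IEEEproof}
With $\delta=\sqrt{s/n}$, the central limit theorem shows that $M$ converges in law to $\tanh(\sqrt sX)=\E[\Theta|X]$. These variables are bounded, so \eqref{eq:mgf} passes to the limit. The first paragraph of the proof of Theorem~\ref{th:two} then applies with $X$ in place of $S$.
\end{IEEEproof}

\medskip
\noindent{\bf Example 3: Priors for which maximal correlation is not the answer.} First let $W\sim{\rm Beta}(a,a')$ with $a\ne a'$, and put $A=a+a'$. The squared maximal correlation is $n/(n+A)$ \cite{DKS}. The third central moment $\mu_3$ of $W$ is nonzero, and that of $S$ is $\frac12n(n+A)(2n+A)\mu_3$. For $f(k)=1+\varepsilon(k-\E S)$, Taylor expansion gives
\[
\Ent(Bf)-\frac n{n+A}\Ent f=\frac{n^2A\mu_3}{12}\,\varepsilon^3+O(\varepsilon^4).
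\]
This is positive for small $\varepsilon$ of the right sign. Among beta priors, then, $\eta^*$ equals the squared maximal correlation exactly for the symmetric ones. We do not determine $\eta^*$ when $a\neq a'$.

Symmetry alone is not enough either. Let $W$ equal $\frac12$ with probability $1-\varepsilon$, and each of $\frac12(1\pm n^{-1/2})$ with probability $\varepsilon/2$. Let $\varepsilon\to0$ with $n\ge2$ fixed. The squared maximal correlation is at most
\[
\chi^2(P_{W,S}\|P_W\otimes P_S)=\varepsilon\big((1+1/n)^n-1\big)+o(\varepsilon).
\]
On the other hand, with $\phi(x)=x\ln x-x+1$, the point mass at $S=n$ gives
\[
\eta^*\ge\varepsilon\,\frac{\phi\big((1+n^{-1/2})^n\big)}{2n\ln2}+o(\varepsilon).
\]
The ratio of the two leading terms is unbounded in $n$.

\section{A result for multiple processors}
Now suppose that there are $m$ processors, whose sample arrays are conditionally independent given $\bW$. Processor $i$ computes a $b$-bit message $Y_i$ from its own array. We allow $\widehat\bW$ to be any randomized function of $(Y_1,\ldots,Y_m)$, which covers arbitrary noisy channels. For $\rho>0$, define $L$ through the small ball probability:
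\[
2^{-L}=\sup_w\PP\big(\ell(\bW,w)\le\rho\big).
\]
Under a symmetric beta prior, Theorem~\ref{th:beta} and the Fano-type argument of \cite{XR15} bound the probability of distortion at most $\rho$ by $(\lambda mb+1)/L$. The full inequality \eqref{eq:hc} gives exponential decay beyond the same threshold. We use the change of measure by H\"older's inequality that appears in \cite{EVG}.

\begin{theorem}\label{th:multi}
Let the coordinates of $\bW$ be i.i.d.\ ${\rm Beta}(a,a)$, and let $\lambda=n/(n+2a)$. For every $d$, every distortion $\ell$, every scheme, and every $s>0$,
\[
\log\PP\big(\ell(\bW,\widehat\bW)\le\rho\big)\le-\frac{s}{m+s}\Big(L-\frac{1+s}{1+\lambda s}\,\lambda mb\Big).
\]
\end{theorem}

\begin{IEEEproof}
Put $q=1+s$ and $p=1+\lambda s$. Discard messages of probability zero, and let $P_i(y|w)=\PP(Y_i=y|\bW=w)$. By Jensen's inequality, \eqref{eq:hc} extends from functions of $S$ to functions of $X^n$, and by tensorization to functions of a whole array. Applying it to the indicators of the events $\{Y_i=y\}$ gives
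\[
N_i\triangleq\sum_y\|P_i(y|\cdot)\|_q\le\sum_y\PP(Y_i=y)^{1/p}\le2^{b(1-1/p)}.
\]
Let $Q_i(y)=\|P_i(y|\cdot)\|_q/N_i$ and $Z_i=P_i(Y_i|\bW)/Q_i(Y_i)$, so that $\E Z_i^s=N_i^q$.

Under a reference law $\QQ$, let $\bW$ have its prior, draw the $Y_i\sim Q_i$ independently of $\bW$ and of each other, and generate $\widehat\bW$ from the messages as before. Then $d\PP/d\QQ=Z\triangleq\prod_iZ_i$, and H\"older's inequality gives
\[
\E_\QQ Z^{1+s/m}=\E Z^{s/m}\le\prod_i(\E Z_i^s)^{1/m}\le2^{bq(1-1/p)}.
\]
Under $\QQ$ the estimate is independent of $\bW$, so the event $F=\{\ell(\bW,\widehat\bW)\le\rho\}$ has $\QQ(F)\le2^{-L}$. The claim follows from $\PP(F)\le(\E_\QQ Z^{1+s/m})^{m/(m+s)}\,\QQ(F)^{s/(m+s)}$.
\end{IEEEproof}

For fixed $m$ and $\varepsilon>0$, the success probability thus decays exponentially in $L$ whenever $\lambda mb\le(1-\varepsilon)L$. For $m=1$ and $\lambda b<L<b/\lambda$, the choice $s=(\sqrt L-\sqrt{\lambda b})/(\sqrt{\lambda b}-\lambda\sqrt L)$ yields
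\[
\PP\big(\ell(\bW,\widehat\bW)\le\rho\big)\le2^{-(\sqrt L-\sqrt{\lambda b})^2/(1-\lambda)}.
\]

\appendices

\section{Proof of Lemma~\ref{lm:forward}}\label{app:forward}
We start with two facts that are used again in Appendix~\ref{app:backward}. For $w\in[0,1]$ and $r\ge1$, Taylor's formula in the variable $\ln r$ gives
\begin{equation}\label{eq:gap}
\ln(1-w+wr)-w\ln r=w(1-w)\gamma(w,r),\qquad
\gamma(w,r)=\int_0^{\ln r}\frac{(\ln r-x)e^x}{(1-w+we^x)^2}\,dx .
\end{equation}
The function $\gamma$ is nonincreasing in $w$ and nondecreasing in $r$. Next, let $Z\in[0,1]$ have the same law as $1-Z$, and let $\chi$ be bounded and nonincreasing on the range of $Z$. Then
\begin{equation}\label{eq:sign}
\Cov\big(Z,Z(1-Z)\chi(Z)\big)=\tfrac12\E\Big[(Z-\tfrac12)Z(1-Z)\big(\chi(Z)-\chi(1-Z)\big)\Big]\le0 .
\end{equation}

Let $f\in\cC_n$. Set $f_n(k;w)=f(k)$, and define recursively
\[
f_{j-1}(k;w)=(1-w)f_j(k;w)+wf_j(k+1;w),\qquad0\le k\le j-1 .
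\]
Then $f_0(0;w)=Bf(w)$. We claim that the ratios $r_j(k;w)=f_j(k+1;w)/f_j(k;w)$ are at least $1$, and are nonincreasing in both $k$ and $w$. This holds for $j=n$. The recursion gives
\[
r_{j-1}(k;w)=\Psi\big(w,r_j(k;w),r_j(k+1;w)\big),\qquad
\Psi(w,r,r')=\frac{1-w+wr'}{(1-w)/r+w}.
\]
The function $\Psi$ is nondecreasing in $r$ and in $r'$. It is also the average of $r$ and $r'$ with weights proportional to $1-w$ and $wr$. So when $r\ge r'\ge1$, it is at least $1$ and nonincreasing in $w$. The claim follows by downward induction on $j$.

Since $(Bf)'(w)=n(f_1(1;w)-f_1(0;w))$, we have
\[
(\ln Bf)'(w)=\frac{n(r-1)}{1+w(r-1)},\qquad r=r_1(0;w).
\]
By the claim this is nonnegative and nonincreasing in $w$. Hence $Bf\in\cC$.

By \eqref{eq:gap},
\[
\ln f_{j-1}(k;w)-(1-w)\ln f_j(k;w)-w\ln f_j(k+1;w)=w(1-w)\gamma\big(w,r_j(k;w)\big).
\]
Put $k=S_{j-1}$, take the expectation $\E_w$ under i.i.d.\ ${\rm Bern}(w)$ samples, and sum over $j$. The left side telescopes, leaving
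\[
\ln Bf(w)-B(\ln f)(w)=w(1-w)\chi(w),\qquad\chi(w)=\sum_{j=1}^n\E_w\,\gamma\big(w,r_j(S_{j-1};w)\big).
\]
The function $\gamma(w,r_j(k;w))$ is nonincreasing in both $k$ and $w$, and $S_{j-1}$ increases stochastically with $w$. Therefore $\chi$ is nonincreasing. Now \eqref{eq:sign} with $Z=W$ gives
\[
\Cov(W,\ln Bf(W))\le\Cov(W,B(\ln f)(W))=\Cov(W,\ln f(S)).
\]

\section{Proof of Lemma~\ref{lm:backward}}\label{app:backward}
The sequence $(S_j)$ is a P\'olya urn. It is a Markov chain that moves from $S_j=k$ to $k+1$ with probability $\pi_j(k)=(k+a)/(j+2a)$, and otherwise stays at $k$. Fix $J>n$ and set $g_J(k)=g(k/J)$, so that $g_J\in\cC_J$. For $n\le j<J$ let
\[
g_j(k)=\E[g_J(S_J)|S_j=k]=(1-\pi_j(k))\,g_{j+1}(k)+\pi_j(k)\,g_{j+1}(k+1).
\]

Suppose that $g_{j+1}\in\cC_{j+1}$. Then $g_j(k)\le g_{j+1}(k+1)\le g_j(k+1)$, so $g_j$ is nondecreasing. Put $r(k)=g_{j+1}(k+1)/g_{j+1}(k)$. Log-concavity gives $g_{j+1}(i)\le g_{j+1}(k)r(k)^{i-k}$ for all $i$, and therefore
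\[
g_j(i)\le g_{j+1}(k)\,r(k)^{i-k}\big(1+\pi_j(i)(r(k)-1)\big),
\]
with equality at $i=k$. The last factor is affine in $i$. Multiplying the bounds for $i=k\pm1$ and using the arithmetic-geometric mean inequality gives $g_j(k-1)g_j(k+1)\le g_j(k)^2$. By induction, $g_j\in\cC_j$ for all $n\le j\le J$.

Let $Z=\pi_j(S_j)$. This is an increasing affine function of $S_j$, and it has the same law as $1-Z$. By \eqref{eq:gap},
\[
\ln g_j(S_j)-\E[\ln g_{j+1}(S_{j+1})|S_j]=Z(1-Z)\,\gamma\big(Z,r(S_j)\big).
\]
Since $r(k)\ge1$ is nonincreasing in $k$, the last factor is a nonincreasing function of $Z$. Using \eqref{eq:sign}, and then the identity $\E[S_j/j\,|\,S_{j+1}]=S_{j+1}/(j+1)$ that follows from exchangeability, we get
\[
\Cov\Big(\frac{S_j}j,\ln g_j(S_j)\Big)\le\Cov\Big(\frac{S_j}j,\ln g_{j+1}(S_{j+1})\Big)=\Cov\Big(\frac{S_{j+1}}{j+1},\ln g_{j+1}(S_{j+1})\Big).
\]
Chaining these inequalities gives
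\[
\Cov\big(S/n,\ln g_n(S)\big)\le\Cov\big(S_J/J,\ln g(S_J/J)\big).
\]
Now let $J\to\infty$. Then $S_J/J\to W$ almost surely, and both $g$ and $\ln g$ are continuous on $[0,1]$. By bounded convergence $g_n\to B^*g$. Hence $B^*g\in\cC_n$, and
\[
\Cov(S,\ln B^*g(S))\le n\Cov(W,\ln g(W))=\Cov(S,\ln g(W)).
\]

\section{Proof of Lemma~\ref{lm:twopoint}}\label{app:twopoint}
Let $M_k$ be the value of $M$ on $\{S=k\}$. For $0\le k\le n-1$ put
\[
y_k=2k-n+1,\qquad\beta_k=2^{-(n-1)}\binom{n-1}k,\qquad A_k=\E[M\mathbf 1\{S>k\}].
\]
Since $\E M=0$, summation by parts gives, for any function $G$,
\begin{equation}\label{eq:parts}
\E[MG(M)]=\sum_{k=0}^{n-1}A_k\big(G(M_{k+1})-G(M_k)\big).
\end{equation}
We have $A_k=\E[\Theta\mathbf 1\{S>k\}]$, which is half the difference of two binomial tails. Differentiating the tail in the success probability $w$, and substituting $w=(1+\tanh x)/2$, we obtain
\[
A_k=\frac n2\binom{n-1}k\int_{(1-\delta)/2}^{(1+\delta)/2}w^k(1-w)^{n-1-k}\,dw=\frac n2\,\beta_k\int_0^\tau\frac{\cosh(xy_k)}{\cosh^{n+1}x}\,dx .
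\]
Moreover,
\[
M_{k+1}-M_k=\frac{\sinh\tau}{\cosh(\tau y_k)}\Big[\sech\big(\tau(y_k+1)\big)+\sech\big(\tau(y_k-1)\big)\Big].
\]
Thus $A_k(M_{k+1}-M_k)=\beta_kR(y_k)$, where
\[
R(y)=\frac{n\sinh\tau}2\Big[\sech\big(\tau(y+1)\big)+\sech\big(\tau(y-1)\big)\Big]\int_0^\tau\frac{\cosh(xy)}{\cosh(\tau y)}\,\frac{dx}{\cosh^{n+1}x}.
\]
The function $R$ is even and positive, and $R(y+2)\le R(y)$ for $y\ge0$. For the bracket this follows from $|y+3|\ge|y-1|$. For the integral it follows because $\cosh(xy)/\cosh(\tau y)$ is nonincreasing in $y\ge0$ when $0\le x\le\tau$. So $R(y_k)$ is a nonincreasing function of $|y_k|$. Taking $G(z)=z$ in \eqref{eq:parts} shows that $\sum_k\beta_kR(y_k)=c_n$.

Let $H_k=\frac12(\cosh tM_k+\cosh tM_{k+1})$. Since $M_k=\tanh(\tau(y_k-1))$ and $M_{k+1}=\tanh(\tau(y_k+1))$, the same comparison $|y+3|\ge|y-1|$ shows that $H_k$ is a nondecreasing function of $|y_k|$. By convexity of $\cosh$,
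\[
\sinh tM_{k+1}-\sinh tM_k\le t\,(M_{k+1}-M_k)H_k .
\]
Apply \eqref{eq:parts} with $G(z)=\sinh tz$, and then Chebyshev's association inequality under the probability vector $(\beta_k)$:
\[
\E[M\sinh tM]\le t\sum_k\beta_kR(y_k)H_k\le c_nt\sum_k\beta_kH_k=c_nt\sum_{k=0}^n2^{-n}\binom nk\cosh tM_k .
\]
The last step is Pascal's rule. Finally, $P_S(k)\sqrt{1-M_k^2}$ is proportional to $\binom nk$, so the last sum equals $\E[\Sigma\cosh tM]/\E\Sigma$.

\end{document}
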